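\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cp}{\preccurlyeq}
\newcommand{\ra}{\rightarrow}
\newcommand{\VW}{\boldsymbol{VW}}
\newcommand{\VWM}{\boldsymbol{VWM}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Two}{\mathsf{Two}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\m}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Mirror of Weak Centering:\\ PUC-Logic over Non-Archimedean Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exchange the world labels and the neighbourhood labels in the weak centering rule of PUC-Logic. With open balls as neighbourhoods, the new rule is valid in a metric space exactly when the space is ultrametric. We then determine the valid variable-free sentences, and so the counterfactual logic, of every field with a non-trivial non-Archimedean absolute value. If the field is not locally compact, its logic is Lewis's $\VW$ plus the mirrored rule. If it is locally compact, one more schema is needed, and the logic determines, and is determined by, the size of the residue field. All of these logics have the finite model property and are PSPACE-complete. Strong completeness, for countably many atoms, holds exactly when the value group is dense.
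\end{abstract}

\section{Mirrored rules}

\begin{itemize}
\item If some neighbourhood of a world has $\alpha$ at all of its worlds, then $\alpha$ holds at that world.
\item If some world of a neighbourhood has $\Phi$ at all of its neighbourhoods, then $\Phi$ holds at that neighbourhood.
\end{itemize}

The first principle expresses weak centering, one of the conditions that Lewis \cite{Lewis} considered for the similarity of worlds. The second is obtained from it by exchanging the words ``world'' and ``neighbourhood''.

The exchange cannot be made in the language of Lewis, where every formula is evaluated at a world. It can be made in the PUC-Logic of Fernandes, Haeusler and Pereira \cite{PUC}. That logic has a second sort of formula, evaluated at a neighbourhood. It has labels $\ast,\bullet$ for all and some worlds, and $\circledast,\circledcirc$ for all and some neighbourhoods. Its authors propose to obtain weak centering by a rule that erases the labels $\circledcirc,\ast$ from the context of a derivation. The mirror image of that rule erases $\bullet,\circledast$. Written as schemata, with the outermost label last, the two rules are
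\[
(\mathrm{W})\quad \alpha^{\ast,\circledcirc}\ra\alpha
\qquad\qquad
(\mathrm{M})\quad \Phi^{\circledast,\bullet}\ra\Phi .
\]

We ask which notion of similarity (M) describes, and for which spaces it is the only principle that has to be added to those of Lewis.

Among metric spaces, (M) defines the ultrametric ones (lemma \ref{ultra}). The classical examples are the fields with a non-trivial non-Archimedean absolute value, and we answer the second question for all of them. Throughout, the neighbourhoods of a point are its open balls, and the formulas are the sentences of PUC-Logic, which have no world or neighbourhood variables.

If the field is not locally compact, then (M) suffices. This is the case for $\mathbb{Q}$ with a $p$-adic absolute value, and for $\mathbb{C}_p$. If the field is locally compact, then (M) does not suffice, and what is missing is a single schema that depends on the size of the residue field (theorem \ref{main}). In particular, the fields $\mathbb{Q}_2,\mathbb{Q}_3,\mathbb{Q}_5,\ldots$ have pairwise different counterfactual logics, although the language has no arithmetic, no numerical distances and no names for points. We also determine the complexity of these logics (theorem \ref{pspace}), the fields for which completeness is strong (theorem \ref{strong}), and axioms in the language of Lewis (theorem \ref{lewisform}).

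\section{Lewis analysis and distances}

Lewis assigns to each world $w$ a family $\$(w)$ of sets of worlds, totally ordered by inclusion. Following \cite{PUC}, we call these sets neighbourhoods, take them to be non-empty, and impose no closure under unions or intersections. The comparative possibility $\alpha\cp\beta$ holds at $w$ if every neighbourhood of $w$ with a $\beta$-world has an $\alpha$-world. We write $\alpha\prec\beta$ for $\neg(\beta\cp\alpha)$. The counterfactual from $\alpha$ to $\beta$ is defined by $(\bot\cp\alpha)\vee(\alpha\prec(\alpha\wedge\neg\beta))$.

The function $\$$ is \emph{weakly centered} if every world has a neighbourhood and belongs to all of its neighbourhoods. Lewis proved that the theorems of his system $\VW$ are exactly the sentences true everywhere in all weakly centered models \cite[Chapter 6]{Lewis}. Besides modus ponens, the system has the comparative possibility rule: from $\alpha\ra\beta_1\vee\dots\vee\beta_n$, with $n\geq1$, infer $(\beta_1\cp\alpha)\vee\dots\vee(\beta_n\cp\alpha)$.

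In a metric space we let $\$(x)$ consist of the sets $B(x,t)=\{y: d(x,y)<t\}$, for real $t>0$. The word \emph{ball} refers to these sets unless we say ``closed ball''. If $[\alpha]$ is the set of $\alpha$-points, and $d(x,\emptyset)=\infty$, then
\begin{equation}\label{dist}
x\models\alpha\cp\beta \quad\text{iff}\quad d(x,[\alpha])\leq d(x,[\beta]).
\end{equation}
So $\prec$ is the operator ``closer'' of Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ05,STWZ06}. For a language built on this operator, the logic of all metric spaces is EXPTIME-complete, while the logic of the real line is not recursively enumerable \cite{SWZ}. The other completions of $\mathbb{Q}$ will turn out to be simpler than both.

A metric is an \emph{ultrametric} if $d(x,z)\leq\max(d(x,y),d(y,z))$. Equality then holds whenever the two distances on the right differ. Every point of a ball, open or closed, is a centre of it, and two balls that meet are nested.

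By a \emph{field} we always mean a field $K$ with a non-trivial absolute value for which $|x-y|$ is an ultrametric. We use the following standard facts \cite{Schikhof}.
\begin{itemize}
\item The value group $|K^\times|$ is either dense in the positive reals or generated by some $|\pi|<1$. We call $K$ \emph{dense} or \emph{discrete} accordingly.
\item If $K$ is discrete and $\m{O}=\{x:|x|\leq1\}$, the balls are the sets $x+\pi^n\m{O}$, for $n\in\mathbb{Z}$. Each is the disjoint union of $\kappa$ maximal proper subballs, where $\kappa$ is the size of the residue field $\m{O}/\pi\m{O}$.
\item $K$ is locally compact iff it is complete, it is discrete and $\kappa$ is finite.
\end{itemize}
We put $q(K)=\kappa$ if $K$ is locally compact, and $q(K)=\infty$ otherwise.

\section{Hierarchies of neighbourhoods}

\begin{definition}
Given countably many atoms $p_0,p_1,\ldots$, the \emph{n-sentences} $\alpha$ and the \emph{w-sentences} $\Phi$ are generated by
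\[
\alpha::=p_i\mid\top_n\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Phi^{\circledcirc}
\qquad\qquad
\Phi::=\top_w\mid\neg\Phi\mid\Phi\wedge\Phi\mid\alpha^{\bullet}.
\]
We use the usual Boolean abbreviations and omit the subscripts of $\top$ and $\bot$. We put $\alpha^\ast=\neg((\neg\alpha)^\bullet)$, $\Phi^\circledast=\neg((\neg\Phi)^\circledcirc)$ and $\alpha\cp\beta=(\beta^\bullet\ra\alpha^\bullet)^\circledast$. A \emph{Lewis sentence} is built from the atoms and $\top$ by Boolean connectives and $\cp$.
\end{definition}

As in \cite{PUC}, the sorts are named after their outermost labels, and $\alpha^{\ast,\circledcirc}$ means $(\alpha^\ast)^\circledcirc$.

\begin{definition}
A \emph{model} consists of a non-empty set $\m{W}$, a function $\$$ as above, and a truth assignment, which gives a subset of $\m{W}$ to each atom. The n-sentences are evaluated at worlds and the w-sentences at neighbourhoods. The connectives are classical, and:
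\begin{enumerate}
\item $w\models\Phi^\circledcirc$ iff $N\models\Phi$ for some $N\in\$(w)$;
\item $N\models\alpha^\bullet$ iff $v\models\alpha$ for some $v\in N$.
\end{enumerate}
\end{definition}

These are the clauses of \cite{PUC}. We omit the reference world of a template, since the truth of a w-sentence does not depend on it.

\begin{lemma}\label{normal}
Every n-sentence is equivalent, over all models, to a Lewis sentence.
\end{lemma}

\begin{proof}
Call a w-sentence \emph{basic} if it has the form $\alpha_1^\bullet\wedge\dots\wedge\alpha_n^\bullet\wedge\neg(\beta^\bullet)$, with $n\geq1$. The label $\bullet$ distributes over disjunction, $\top^\bullet$ is true and $\bot^\bullet$ is false. So every w-sentence is equivalent to a disjunction of basic ones. The label $\circledcirc$ also distributes over disjunction. Finally,
\begin{equation}\label{basic}
(\alpha_1^\bullet\wedge\dots\wedge\alpha_n^\bullet\wedge\neg(\beta^\bullet))^\circledcirc
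\;\equiv\;(\alpha_1\prec\beta)\wedge\dots\wedge(\alpha_n\prec\beta),
\end{equation}
because the largest of $n$ witnesses for the right side is a witness for the left side. We conclude by induction on the nesting of labels.
\end{proof}

\begin{definition}
A \emph{hierarchy} on $\m{W}$ is a family $\m{H}$ of non-empty sets, with union $\m{W}$, any two of which are nested or disjoint. It determines $\$(w)=\{N\in\m{H}:w\in N\}$.
\end{definition}

The balls of an ultrametric space form a hierarchy. In any hierarchy, $\bigcup\$(w)$ contains all the neighbourhoods of its members.

\begin{lemma}\label{ultra}
The schema (M) is valid in every hierarchy. It is valid in a metric space iff the space is ultrametric.
\end{lemma}

\begin{proof}
In a hierarchy, each $N$ is a neighbourhood of all of its worlds, and this gives (M). Now suppose that $d(w,u)>\max(d(w,v),d(v,u))$ in a metric space. By symmetry we may assume that $d(v,u)\leq d(v,w)$. Make $p_0$ true only at $w$ and $p_1$ true only at $u$, and let $\Phi=p_0^\bullet\ra p_1^\bullet$. Then $v\models\Phi^\circledast$. The ball $B(w,d(w,u))$ contains $v$ and falsifies $\Phi$.
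\end{proof}

\begin{definition}
In a hierarchy on a finite set, the \emph{children} of $N$ are the maximal members properly contained in $N$. The \emph{residents} of $N$ are the worlds of $N$ that lie in no child. For $q\in\{2,3,\ldots,\infty\}$, a \emph{$q$-hierarchy} is a hierarchy on a finite set $\m{W}$, with $\m{W}$ as a member, in which every member without residents has at most $q$ children.
\end{definition}

A member with a resident may have any number of children. A member without residents has at least two.

\begin{definition}
The system $\VWM=\VWM_\infty$ derives sentences of both sorts. It consists of:
\begin{enumerate}
\item the classical tautologies and modus ponens, in each sort;
\item for $\phi\in\{\bullet,\circledcirc\}$ and $\xi,\zeta$ of the appropriate sort, the axioms $\top^\phi$, $\neg(\bot^\phi)$ and $(\xi\vee\zeta)^\phi\ra\xi^\phi\vee\zeta^\phi$, and the rule: from $\xi\ra\zeta$ infer $\xi^\phi\ra\zeta^\phi$;
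\item the schema CONNEX: $(\alpha\cp\beta)\vee(\beta\cp\alpha)$;
\item the schemata (W) and (M).
\end{enumerate}
For finite $q\geq2$, the system $\VWM_q$ has the further schema
\[
(\mathrm{B}_q)\quad \All\ra\big((\Two\ra\All)^\circledast\ra\All^\circledast\big)^\bullet,
\]
where $\alpha_0,\ldots,\alpha_q$ are arbitrary n-sentences, $\All=\bigwedge_i\alpha_i^\bullet$ and $\Two=\bigvee_{i<j}(\alpha_i^\bullet\wedge\alpha_j^\bullet)$. A set of sentences of one sort is \emph{consistent} if no finite conjunction of its members has a derivable negation.
\end{definition}

To read $(\mathrm{B}_q)$, suppose that a neighbourhood meets all of $q+1$ propositions, and that every smaller one that meets two of them meets them all. Then one of its worlds meets all of them in each of its neighbourhoods.

We use axioms because the natural deduction system of \cite{PUC}, as printed, is too permissive in universal contexts. Its derivation of CONNEX does not use the shape of the two formulas involved. So it also yields $(\Phi\ra\neg\Phi)^\circledast\vee(\neg\Phi\ra\Phi)^\circledast$, which fails when two neighbourhoods of a world disagree on $\Phi$. We rely on the definitions of \cite{PUC} and on none of its theorems.

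\section{Soundness and Completeness}

In this section $q\in\{2,3,\ldots,\infty\}$ is fixed.

\begin{lemma}\label{sound}
$\VWM$ is sound for all hierarchies, and $\VWM_q$ is sound for $q$-hierarchies.
\end{lemma}

\begin{proof}
The rules preserve truth everywhere in a model. The axioms of items 1 to 3, and (W), hold in every weakly centered model. For (M) we have lemma \ref{ultra}. For $(\mathrm{B}_q)$, let $N\models\All$ and take a minimal member $M\subseteq N$ that satisfies $\All$. A resident of $M$ satisfies $\All^\circledast$. If there is no resident, at most $q$ children cover $M$, so one of them satisfies $\Two$. That child falsifies $\All$, and so its worlds falsify $(\Two\ra\All)^\circledast$.
\end{proof}

The canonical model uses the acceptance relation of \cite{PUC}. The effect of (W) and (M) is to make that relation symmetric.

\begin{definition}
Let $u$ range over the maximally $\VWM_q$-consistent sets of n-sentences, and $\Lambda$ over those of w-sentences. We write $u\propto\Lambda$ if $\Phi\in\Lambda$ implies $\Phi^\circledcirc\in u$, and $\Lambda\propto u$ if $\alpha\in u$ implies $\alpha^\bullet\in\Lambda$. The \emph{canonical model} has the sets $u$ as worlds and the sets $N_\Lambda=\{u:\Lambda\propto u\}$ as members of its hierarchy. An atom is true at the worlds that contain it.
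\end{definition}

\begin{lemma}\label{canonical}
The sets $N_\Lambda$ do form a hierarchy. Moreover, $u\models\alpha$ iff $\alpha\in u$, and $N_\Lambda\models\Phi$ iff $\Phi\in\Lambda$.
\end{lemma}

\begin{proof}
Items 1 and 2 make $\bullet$ and $\circledcirc$ normal modal operators. So the usual facts about canonical relations hold \cite[Section 4.2]{BRV}:
\begin{itemize}
\item $\Phi^\circledcirc\in u$ iff $\Phi\in\Lambda$ for some $\Lambda$ with $u\propto\Lambda$;
\item $u\propto\Lambda$ iff $\Phi^\circledast\in u$ implies $\Phi\in\Lambda$, for every $\Phi$;
\end{itemize}
and likewise with the sorts exchanged.

If $u\propto\Lambda$ and $\alpha^\ast\in\Lambda$, then $\alpha^{\ast,\circledcirc}\in u$, and $\alpha\in u$ by (W). So $u\propto\Lambda$ implies $\Lambda\propto u$. The converse follows in the same way from (M). By $\top^\bullet$ and $\top^\circledcirc$, the sets $N_\Lambda$ are non-empty and cover the worlds.

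Suppose that $w\in N_\Lambda\cap N_{\Lambda'}$, $u\in N_\Lambda\setminus N_{\Lambda'}$ and $u'\in N_{\Lambda'}\setminus N_\Lambda$. Choose $\alpha\in u$ with $\alpha^\bullet\notin\Lambda'$, and $\beta\in u'$ with $\beta^\bullet\notin\Lambda$. Then $\alpha^\bullet\ra\beta^\bullet\notin\Lambda$ and $\beta^\bullet\ra\alpha^\bullet\notin\Lambda'$, which contradicts CONNEX in $w$. So we have a hierarchy, with $\$(u)=\{N_\Lambda:u\propto\Lambda\}$. The last assertion follows by simultaneous induction from the first of the facts above and its mirror image.
\end{proof}

To extract a finite model, fix an n-sentence $\alpha$ and let $\Gamma$ be the set of its n-subsentences, including $\alpha$. A set $\lambda\subseteq\Gamma$ gives truth values to the w-subsentences of $\alpha$: we make $\gamma^\bullet$ true iff $\gamma\in\lambda$. A set $a$ of atoms of $\alpha$ and a chain $c$ of subsets of $\Gamma$ together give truth values to the members of $\Gamma$: an atom is true iff it is in $a$, and $\Phi^\circledcirc$ is true iff some $\lambda\in c$ makes $\Phi$ true. Let $T(a,c)$ be the set of members of $\Gamma$ that come out true.

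\begin{definition}\label{good}
A chain $c$ of subsets of $\Gamma$, with least element $\lambda$, is \emph{$q$-good} if
\[
\lambda=T(a_1,c)\cup\dots\cup T(a_r,c)\cup\lambda_1\cup\dots\cup\lambda_s
\]
for some sets of atoms $a_i$ and some proper subsets $\lambda_j$ of $\lambda$, with $r,s\geq0$, such that: (a) every $c\cup\{\lambda_j\}$ is $q$-good; (b) $r\geq1$ or $2\leq s\leq q$. The definition is by recursion on the size of $\lambda$.
\end{definition}

\begin{lemma}\label{selection}
If $\alpha$ is $\VWM_q$-consistent, then $\{\lambda\}$ is $q$-good for some $\lambda$ that contains $\alpha$.
\end{lemma}

\begin{proof}
We work in the canonical model, and put
\begin{gather*}
t(v)=\{\gamma\in\Gamma:v\models\gamma\},\qquad \pr(N)=\bigcup_{v\in N}t(v),\\
\tau(v)=\{\pr(M):M\in\$(v)\},\qquad c(N)=\{\pr(M):M\supseteq N\},
\end{gather*}
where $M$ and $N$ range over the hierarchy. We call $\pr(N)$ the profile of $N$. If $a_v$ is the set of atoms of $\alpha$ true at $v$, then $t(v)=T(a_v,\tau(v))$.

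We show that every $c(N)$ is $q$-good. The lemma then follows by taking, among the neighbourhoods of an $\alpha$-world, one with the largest profile. The proof is by induction on the size of $\lambda=\pr(N)$. Write $c=c(N)$.

For $v\in N$, the chain $\tau(v)$ consists of $c$ and possibly some proper subsets of $\lambda$. If there are no such subsets, call $v$ \emph{settled}. In that case $t(v)=T(a_v,c)$. Otherwise let $\dr(v)$, the \emph{drop} of $v$, be the largest of them, and choose $M_v\in\$(v)$ with that profile. Then $t(v)\subseteq\dr(v)$, and $c(M_v)=c\cup\{\dr(v)\}$ is $q$-good by the induction hypothesis.

So $\lambda$ is the union of the sets $T(a_v,c)$, for settled $v$, and of the drops of the other worlds of $N$. If some world is settled, we are done. If none is, then $\lambda$ is a union of proper subsets, so at least two of them occur, and we are done when $q=\infty$.

It remains to treat the case in which $q$ is finite and no world of $N$ is settled. Among the neighbourhoods $N'\subseteq N$ with profile $\lambda$, choose one for which the set $\dr[N']$ of drops is minimal. We have $\lambda=\bigcup\dr[N']$, so it suffices to show that $\dr[N']$ has at most $q$ elements.

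Suppose that it has distinct elements $\rho_0,\ldots,\rho_q$. For any $\rho\subseteq\Gamma$, the condition $\rho\in\tau(v)$ is expressed by
\[
\Big(\bigwedge_{\gamma\in\rho}\gamma^\bullet\wedge\bigwedge_{\gamma\in\Gamma\setminus\rho}\neg(\gamma^\bullet)\Big)^\circledcirc .
\]
Hence there are n-sentences $\alpha_i$ such that, for $v\in N$, we have $v\models\alpha_i$ iff $\dr(v)=\rho_i$. Take the instance of $(\mathrm{B}_q)$ for these sentences. We have $N'\models\All$. Let $v\in N'$ and $M\in\$(v)$. There are three cases.
\begin{itemize}
\item If $M\supseteq N'$, then $M\models\All$.
\item If $M\subseteq N'$ and $\pr(M)=\lambda$, then $\dr[M]=\dr[N']$ by minimality. So $M\models\All$.
\item If $M\subseteq N'$ and $\pr(M)\neq\lambda$, then all the worlds of $M$ have the same drop, namely the largest element of $c(M)$ properly contained in $\lambda$. So $M$ falsifies both $\Two$ and $\All$.
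\end{itemize}
The third case occurs, with $M=M_v$. So every $v\in N'$ satisfies $(\Two\ra\All)^\circledast$ and falsifies $\All^\circledast$. Thus an axiom fails at $N'$, contrary to lemma \ref{canonical}.
\end{proof}

\begin{lemma}\label{build}
If $\{\lambda\}$ is $q$-good and $\alpha\in\lambda$, then $\alpha$ is satisfiable in a $q$-hierarchy.
\end{lemma}

\begin{proof}
For a $q$-good chain $c$, with witnesses as in definition \ref{good}, we build a finite set $\m{W}_c$ by recursion. It is the disjoint union of $r$ new worlds and of copies of the $s$ sets $\m{W}_{c\cup\{\lambda_j\}}$. The $i$-th new world makes the atoms of $a_i$ true, and no others, and it is marked with $T(a_i,c)$. The set $\m{W}_c$ is marked with the least element of $c$.

The sets formed while building $\m{W}_{\{\lambda\}}$ are a $q$-hierarchy, by condition (b). The mark of each set is the union of the marks of its worlds. For a world created with $c$, the marks of its neighbourhoods are exactly the elements of $c$. By induction on the subsentences of $\alpha$, a world therefore satisfies $\gamma\in\Gamma$ iff $\gamma$ is in its mark, and a neighbourhood satisfies $\Phi$ iff its mark makes $\Phi$ true. Since $\alpha\in\lambda$, some world satisfies $\alpha$.
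\end{proof}

\begin{theorem}\label{fmp}
An n-sentence is a theorem of $\VWM_q$ iff it is valid in all $q$-hierarchies (Finite model property).
\end{theorem}

\begin{proof}
Use lemma \ref{sound}, and apply lemmas \ref{selection} and \ref{build} to the negation of a non-theorem.
\end{proof}

From now on, a statement about $\VWM_q$ as a logic refers to its set of derivable n-sentences.

\begin{corollary}\label{chain}
$\VWM_2\supsetneq\VWM_3\supsetneq\cdots$, and the intersection of this chain is $\VWM$.
\end{corollary}

\begin{proof}
The inclusions and the intersection follow from theorem \ref{fmp}. For strictness, take $q+1$ worlds, with the singletons and the whole set as the hierarchy. This is a $(q+1)$-hierarchy. Make $p_i$ true only at the $i$-th world. The instance of $(\mathrm{B}_q)$ for $p_0,\ldots,p_q$ fails at the whole set. Labelled with $\circledast$, it gives an n-sentence in $\VWM_q\setminus\VWM_{q+1}$.
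\end{proof}

\section{Decidability, Complexity}

The \emph{label rank} of an n-sentence, as defined in \cite{PUC}, is half of its depth of nesting of labels.

\begin{theorem}\label{pspace}
For every $q\in\{2,3,\ldots,\infty\}$, the logic $\VWM_q$ is PSPACE-complete. Hardness holds already at label rank $2$.
\end{theorem}

\begin{proof}
It is enough to treat consistency. By lemmas \ref{sound}, \ref{selection} and \ref{build}, $\alpha$ is consistent iff $\{\lambda\}$ is $q$-good for some $\lambda$ that contains $\alpha$. In definition \ref{good} we may assume $r+s\leq|\Gamma|+1$: keep one term for each element of $\lambda$, and one term $T(a_i,c)$ if there is any. So we can guess the witnesses, check the equation, and test the chains $c\cup\{\lambda_j\}$ one after another. The recursion has depth at most $|\Gamma|+1$, and each level uses polynomial space. The upper bound follows from Savitch's theorem.

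For hardness we reduce the truth of a quantified Boolean formula $Q_1p_1\ldots Q_np_n\,\theta$. Put
\[
\sigma_j=\Big(p_j^\bullet\wedge(\neg p_j)^\bullet\wedge\bigwedge_{i<j}\big(p_i^\ast\vee(\neg p_i)^\ast\big)\Big)^\circledcirc,
\qquad
\alpha=\Big(\theta\wedge\bigwedge_{Q_j=\forall}\sigma_j\Big)^{\ast,\circledast}.
\]
If the formula is true, take as worlds the plays of a winning strategy for the existential player. For each prefix of a play, take the set of plays that extend it as a neighbourhood. This is a $2$-hierarchy, and $\alpha$ holds in it.

Conversely, let $w\models\alpha$ in a hierarchy. The assignments realized in $\bigcup\$(w)$ all satisfy $\theta$. If $Q_j=\forall$, then by $\sigma_j$ every realized prefix of length $j-1$ has both of its extensions realized. So the existential player wins by keeping to realized prefixes.
\end{proof}

\section{Counterfactual logics of fields}

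\begin{definition}
The \emph{logic of a field} $K$ is the set of n-sentences true at every point of $K$ under every truth assignment. A system is \emph{strongly complete} for $K$ if every consistent set of n-sentences is true at some point of $K$ under some truth assignment.
\end{definition}

\begin{lemma}\label{fieldsound}
$\VWM_{q(K)}$ is sound for $K$.
\end{lemma}

\begin{proof}
By lemma \ref{sound}, we only have to check $(\mathrm{B}_q)$ when $K$ is locally compact and $q=\kappa$. Suppose that it fails at a ball $N$. Then $N\models\All$, every subball of $N$ satisfies $\Two\ra\All$, and no point of $N$ satisfies $\All^\circledast$.

If a subball satisfies $\All$, then one of its $q$ maximal proper subballs satisfies $\Two$, and hence $\All$. We obtain a strictly decreasing sequence of balls that satisfy $\All$. Their radii tend to $0$, so they have a common point $x$, because $K$ is complete. Every ball around $x$ contains one of them. So $x\models\All^\circledast$, a contradiction.
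\end{proof}

For completeness we treat the discrete fields first, by mapping them onto finite hierarchies.

\begin{definition}
An \emph{$(r,s)$-splitting} of a ball $B$ is a partition of $B$ into non-empty \emph{parts} $D_1,\ldots,D_r$, $U_1,\ldots,U_s$, together with a partition of each $U_j$ into balls, called \emph{pieces}. We require that every subball of $B$ either lies inside a piece or meets all the parts.
\end{definition}

\begin{lemma}\label{split}
Let $K$ be discrete, and let $r,s$ be natural numbers with $r\geq1$ or $2\leq s\leq q(K)$. Then every ball of $K$ has an $(r,s)$-splitting.
\end{lemma}

\begin{proof}
After an affine change of coordinates, the ball is $\m{O}$. There are four cases.

(a) $r\geq1$ and $s=0$. At stage $n=0,1,\ldots$, choose $r$ unused points in each coset of $\pi^n\m{O}$ in $\m{O}$, and give one to each $D_i$. This is possible, because the coset is infinite and contains at most $rn$ points used earlier. Give the remaining points to $D_1$.

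(b) $r\geq1$ and $s\geq1$. Let $E$ be the set of finite sums of distinct powers $\pi^{2j}$, for $j\geq0$, and let $D$ be its closure in $K$. The distance between two distinct points of $E$, and hence of $D$, is an even power of $|\pi|$. Take as pieces the balls $B(x,d(x,D))$, for $x\in\m{O}\setminus D$. They partition $\m{O}\setminus D$, and every subball that misses $D$ lies inside one of them.

A subball that meets $D$ contains some $e\in E$, so there are countably many such subballs. It also contains $e+\pi^n$ for all large $n$. For large even $n$ these points are in $D$. For odd $n$ they are outside $D$, and they lie in distinct pieces, because a ball that contains two of them contains $e$. So the subball contains infinitely many points of $D$ and infinitely many pieces.

Go through these subballs in a sequence. In each one, choose $r$ unused points of $D$ and $s$ unused pieces, and give one to each part. Give the rest of $D$ to $D_1$ and the remaining pieces to $U_1$.

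(c) $r=0$ and $s\leq\kappa$. Take the cosets of $\pi\m{O}$ as pieces, and distribute them so that every part receives at least one.

(d) $r=0$ and $s>\kappa$. Then $\kappa$ is finite and $q(K)=\infty$, so $K$ is not complete. Choose $z$ in the completion of $K$, with $z\notin K$ and $|z|\leq1$. Take as pieces the balls $B(x,|x-z|)$, for $x\in\m{O}$. The distance to $z$ is constant on each of them, so they partition $\m{O}$. Give a piece at distance $|\pi|^n$ from $z$ to the part $U_j$ with $j\equiv n\pmod s$.

A subball $B(x,t)$ that lies in no piece has $t>|x-z|$, so it equals $\{y\in K:|y-z|<t\}$. By approximating $z+\pi^n$ in $K$, we find in it points at distance $|\pi|^n$ from $z$, for all large $n$. So it meets every part.
\end{proof}

\begin{lemma}\label{cover}
If $K$ is discrete, every n-sentence that is satisfiable in a $q(K)$-hierarchy is satisfiable in $K$.
\end{lemma}

\begin{proof}
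We claim that, for every member $N$ of the hierarchy and every ball $B$, there is a map $f:B\to N$ such that, for all $x\in B$,
\[
\{f[B']:B'\in\$(x),\ B'\subseteq B\}=\{M\in\$(f(x)):M\subseteq N\}.
\]
Such a map is onto, since $N$ belongs to the right side.

We use induction on the size of $N$. Let $N$ have residents $v_1,\ldots,v_r$ and children $N_1,\ldots,N_s$. Take an $(r,s)$-splitting of $B$, by lemma \ref{split}. Send $D_i$ to $v_i$, and map each piece of $U_j$ onto $N_j$ by the induction hypothesis. A subball that lies in no piece meets all the parts and contains every piece that it meets. So its image is $N$. This applies to $B$ itself, and to every subball around a point of some $D_i$. The subballs inside a piece are covered by the induction hypothesis. This proves the claim.

Now map each coset of $\m{O}$ onto $\m{W}$ in this way. Larger balls also have image $\m{W}$. So we obtain $f:K\to\m{W}$ with $\{f[B]:B\in\$(x)\}=\$(f(x))$ for every $x$. Make an atom true at $x$ iff it is true at $f(x)$. By induction on sentences, $x\models\alpha$ iff $f(x)\models\alpha$, and $B\models\Phi$ iff $f[B]\models\Phi$.
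\end{proof}

For the dense fields we realize any world of the canonical model of $\VWM$, passing through an auxiliary ultrametric space. By lemma \ref{canonical}, each canonical neighbourhood $N$ satisfies
\begin{equation}\label{closed}
u\in N\quad\text{iff}\quad N\models\gamma^\bullet\text{ for every }\gamma\in u .
\end{equation}
In particular, $N$ is determined by the sentences $\gamma^\bullet$ that it satisfies. Fix a non-principal ultrafilter $\m{U}$ on $\mathbb{N}$. For a sequence $y=(y_0,y_1,\ldots)$ of canonical worlds, let $\ell(y)$ be the canonical world $\{\gamma:\{k:\gamma\in y_k\}\in\m{U}\}$.

\begin{lemma}\label{limits}
In the canonical model of $\VWM$:
\begin{itemize}
\item[(a)] The intersection of a non-empty chain of neighbourhoods is a neighbourhood, and it satisfies $\gamma^\bullet$ iff all the members of the chain do. In particular, each world $v$ has a least neighbourhood $N(v)$.
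\item[(b)] If $y_{k+1}\in N(y_k)$ for every $k$, then $N(\ell(y))=\bigcap_kN(y_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The truth value of $\gamma^\bullet$ is monotone along the chain. So every w-sentence has the same truth value at all sufficiently small members. The sentences for which this value is true form a maximally consistent set $\Lambda$, and $\gamma^\bullet\in\Lambda$ iff every member satisfies $\gamma^\bullet$. By (\ref{closed}), $N_\Lambda$ is the intersection of the chain.

(b) The sets $N(y_k)$ decrease. For any $v$, we have $N(v)\models\gamma^\bullet$ iff $\gamma^{\bullet,\circledast}\in v$. So $N(\ell(y))\models\gamma^\bullet$ iff the set of $k$ with $N(y_k)\models\gamma^\bullet$ is in $\m{U}$. That set is an initial segment of $\mathbb{N}$, so it is in $\m{U}$ iff it is all of $\mathbb{N}$. We conclude by (a) and (\ref{closed}).
\end{proof}

An ultrametric space is \emph{spherically complete} if every non-empty chain of closed balls of positive radius has a common point.

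\begin{lemma}\label{space}
For every world $w$ of the canonical model of $\VWM$, there is a spherically complete ultrametric space $Y$ of sequences of canonical worlds, such that $w\in\ell[Y]$ and, for all $y\in Y$ and all n-sentences $\alpha,\beta$,
\[
d(y,\ell^{-1}[\alpha])\leq d(y,\ell^{-1}[\beta])\quad\text{iff}\quad\ell(y)\models\alpha\cp\beta .
\]
Here $\ell^{-1}[\alpha]=\{z\in Y:\alpha\in\ell(z)\}$.
\end{lemma}

\begin{proof}
\emph{The space.} Let $U=\bigcup\$(w)$. Any $u,v\in U$ have a common neighbourhood, and so a least one, $N(u,v)$. Enumerate the n-sentences as $\gamma_1,\gamma_2,\ldots$, and put
\[
\mu(N)=1+\sum_{i\,:\,N\models\gamma_i^\bullet}2^{-i}.
\]
Then $1<\mu(N)<2$, and $\mu$ is strictly increasing with respect to inclusion, by (\ref{closed}).

Let $Y$ be the set of sequences $y$ with $y_0\in U$ and $y_{k+1}\in N(y_k)$ for all $k$. The constant sequence $w$ shows that $w\in\ell[Y]$. If $y$ and $z$ first differ at index $k$, put
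\[
d(y,z)=2^{-k}\mu(N(y_k,z_k)).
\]
An earlier first difference gives a larger distance. Moreover, for any $u,v,v'\in U$, the sets $N(u,v)$ and $N(v,v')$ are nested, and the larger contains $N(u,v')$. These two facts show that $d$ is an ultrametric.

Say that $M$ is \emph{available} for $y$ at $k$ if $M\in\$(y_k)$ and either $k=0$ or $M\subseteq N(y_{k-1})$. If $y$ and $z$ first differ at $k$, then $N(y_k,z_k)$ is available for $y$ at $k$. Conversely, let $M$ be available for $y$ at $k$, and let $u\in M$. Then the sequence $z=(y_0,\ldots,y_{k-1},u,u,\ldots)$ satisfies
\begin{equation}\label{graft}
z\in Y,\qquad\ell(z)=u,\qquad d(y,z)\leq2^{-k}\mu(M).
\end{equation}

\emph{Spherical completeness.} Since radii are real numbers, it suffices to consider a strictly decreasing sequence of closed balls $C_i$. Choose $y^i\in C_i\setminus C_{i+1}$. The distances $d(y^i,y^{i+1})$ strictly decrease, so the index $k_i$ at which $y^i$ and $y^{i+1}$ first differ does not decrease.

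If $k_i$ tends to infinity, every coordinate of $y^i$ is eventually constant. Then $y^i$ converges in $Y$, and the limit lies in every $C_i$.

Otherwise, after discarding finitely many terms, all the $k_i$ equal some $k$. The neighbourhoods $M_i=N(y^i_k,y^{i+1}_k)$ decrease, because consecutive ones meet and $\mu(M_i)$ decreases. By lemma \ref{limits} they have a common world $u$. The sequence $z$ of (\ref{graft}) is the same for every $y^i$, and $d(y^i,z)\leq d(y^i,y^{i+1})$. So $z$ lies in every $C_i$.

\emph{Distances.} Fix $y\in Y$ and let $v=\ell(y)$. By lemma \ref{limits}, $N(v)=\bigcap_kN(y_k)$. Define $h$ on $\$(v)$ as follows. Put $h(N(v))=0$. For any other $M$ there is a least $k$ with $N(y_k)\subsetneq M$, and we put $h(M)=2^{-k}\mu(M)$. The function $h$ is strictly increasing. We claim that
\begin{equation}\label{height}
d(y,\{z\in Y:\ell(z)=u\})=h(N(v,u))\qquad\text{for all }u\in U .
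\end{equation}

For the lower bound, let $\ell(z)=u$. If $z=y$, then $u=v$ and the right side is $0$. Otherwise let $k$ be the index of the first difference, and let $M=N(y_k,z_k)$. It contains $N(y_k)$ and $N(z_k)$, and hence $v$ and $u$. Being available at $k$, it properly contains no $N(y_j)$ with $j<k$. So
\[
h(N(v,u))\leq h(M)\leq2^{-k}\mu(M)=d(y,z).
\]

For the upper bound, let $M=N(v,u)$. If $M\neq N(v)$, then $M$ is available for $y$ at the index $k$ that defines $h(M)$, and (\ref{graft}) applies. If $M=N(v)$, then (\ref{graft}) applies to $N(y_k)$ at every $k$, and the distance is $0$. This proves (\ref{height}).

If $\gamma$ holds somewhere in $U$, then by lemma \ref{limits} there is a least $M_\gamma\in\$(v)$ that satisfies $\gamma^\bullet$. By (\ref{height}), $d(y,\ell^{-1}[\gamma])=h(M_\gamma)$. If $\gamma$ holds nowhere in $U$, this distance is $\infty$ and no neighbourhood of $v$ satisfies $\gamma^\bullet$. The required equivalence follows, since $h$ is strictly increasing.
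\end{proof}

\begin{lemma}\label{transfer}
Let $K$ be dense, let $Y$ be a spherically complete ultrametric space, let $b\in Y$, and let $P_1,P_2,\ldots\subseteq Y$. There is a map $g:K\to Y$ such that $g(0)=b$ and $d(x,g^{-1}[P_i])=d(g(x),P_i)$ for all $x$ and $i$.
\end{lemma}

\begin{proof}
Call a partial map $g$ from $K$ to $Y$ \emph{short} if $d(g(x),g(x'))\leq|x-x'|$ on its domain. A \emph{request} of $g$ is a triple $(x,i,t)$, where $x$ is in the domain and $t$ is a rational number greater than $d(g(x),P_i)$. It is \emph{met} if $g(x')\in P_i$ for some $x'$ in the domain with $|x-x'|<t$. A total short map that meets all of its requests satisfies the required equation.

We first show the following. Given $x_0\in K$, $y\in Y$ and $0<\delta\leq\infty$, there is a short map that sends $x_0$ to $y$, is defined only at points at distance less than $\delta$ from $x_0$, and meets all of its requests with $t\leq\delta$.

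We build it as the union of a sequence of finite short maps, treating the countably many requests in turn. To meet $(x,i,t)$, choose $y'\in P_i$ with $d(g(x),y')<t$. Since $K$ is dense, we can choose $x'\in K$ such that $d(g(x),y')<|x'-x|<t$ and $|x'-x|$ differs from $|x-x''|$ for each of the finitely many $x''$ in the current domain. For each such $x''$,
\[
|x'-x''|=\max(|x'-x|,|x-x''|)\geq d(y',g(x'')).
\]
So $x'$ is a new point, and putting $g(x')=y'$ keeps the map short. Also $|x'-x_0|<\delta$, because $t\leq\delta$.

With $\delta=\infty$ we obtain a short map that sends $0$ to $b$ and meets all of its requests. By Zorn's lemma there is a maximal such map $g$. Let $D$ be its domain, suppose that $x\notin D$, and put $\delta=d(x,D)$. For $x'\in D$, consider the closed ball of $Y$ with centre $g(x')$ and radius $|x-x'|$. Any two of these meet, since $g$ is short. So they form a chain and have a common point $y$.

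If $\delta=0$, extend $g$ by $g(x)=y$. If $\delta>0$, extend it by the map built above for $x$, $y$ and $\delta$. For a new point $x_1$ and an old point $x'$, we have
\[
|x_1-x'|=|x-x'|\geq\max\big(d(g(x_1),y),\,d(y,g(x'))\big),
\]
so the extension is short. The new requests with $t\leq\delta$ are met by construction. For a new request $(x_1,i,t)$ with $t>\delta$, choose $x'\in D$ with $|x_1-x'|<t$. Then $(x',i,t)$ is an old request, and a point that meets it also meets $(x_1,i,t)$. This contradicts maximality, so $D=K$.
\end{proof}

\begin{lemma}\label{dense}
$\VWM$ is strongly complete for every dense field.
\end{lemma}

\begin{proof}
Extend the given consistent set to a canonical world $w$. Take $Y$ from lemma \ref{space}, and $b\in Y$ with $\ell(b)=w$. Take $g$ from lemma \ref{transfer}, with $P_i=\ell^{-1}[\gamma_i]$, and let $f=\ell\circ g$. Make an atom true at $x\in K$ iff it is true at $f(x)$. By induction on Lewis sentences, $x\models\alpha$ iff $f(x)\models\alpha$. The step for $\cp$ combines (\ref{dist}) with the two lemmas. By lemma \ref{normal} the equivalence holds for all n-sentences. So $0$ satisfies every sentence of $w$.
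\end{proof}

\begin{theorem}\label{main}
Let $K$ be a field with a non-trivial non-Archimedean absolute value. If $K$ is locally compact and its residue field has $q$ elements, then the logic of $K$ is $\VWM_q$. Otherwise it is $\VWM$. Two such fields $K$ and $K'$ have the same logic iff $q(K)=q(K')$ (Classification).
\end{theorem}

\begin{proof}
Soundness is lemma \ref{fieldsound}. For discrete $K$, completeness follows from theorem \ref{fmp} and lemma \ref{cover}. For dense $K$ we have $q(K)=\infty$, and completeness follows from lemma \ref{dense}. The last assertion follows from corollary \ref{chain}.
\end{proof}

For example, $\mathbb{Q}_p$ and $\mathbb{F}_p((t))$ both have the logic $\VWM_p$. The logic of $\mathbb{Q}$ with the $p$-adic absolute value does not depend on $p$. It is the logic of all ultrametric spaces, and it is the intersection of the logics of $\mathbb{Q}_2,\mathbb{Q}_3,\mathbb{Q}_5,\ldots$

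\begin{theorem}\label{strong}
For $K$ as in theorem \ref{main}, $\VWM_{q(K)}$ is strongly complete for $K$ iff the value group of $K$ is dense (Strong completeness).
\end{theorem}

\begin{proof}
One direction is lemma \ref{dense}. For discrete $K$, consider the set
\[
\{p_0\prec\bot\}\cup\{p_i\prec p_{i+1},\ p_i\prec p_0:i\geq1\}.
\]
Every finite subset is true at $0$ when the atoms are suitable singletons. So the set is consistent, by lemma \ref{fieldsound}. If the whole set were true at $x$, the distances $d(x,[p_i])$, for $i\geq2$, would form a bounded, strictly increasing sequence of powers of $|\pi|$. There is no such sequence.
\end{proof}

We end by returning to the language of Lewis. Consider the schemata
\[
(\mathrm{M}')\quad(\alpha\prec\beta)\ra\big(\beta\cp(\beta\cp\alpha)\big)
\qquad\qquad
(\mathrm{B}'_q)\quad\bigvee_{i}\big((\gamma\ra\eta)\cp\alpha_i\big),
\]
where all indices run from $0$ to $q$, and
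\[
\gamma=\bigwedge_{i<j}\bigwedge_k\big((\alpha_k\cp\alpha_i)\vee(\alpha_k\cp\alpha_j)\big),
\qquad
\eta=\bigwedge_k(\alpha_k\cp\top).
\]

\begin{theorem}\label{lewisform}
A Lewis sentence is a theorem of $\VWM_q$ iff it is derivable in $\VW$ extended by $(\mathrm{M}')$ and, when $q$ is finite, by $(\mathrm{B}'_q)$.
\end{theorem}

\begin{proof}
Let $L$ be this extension of $\VW$. By (\ref{basic}), $\gamma$ is equivalent to $(\Two\ra\All)^\circledast$, $\eta$ to $\All^\circledast$, and $(\mathrm{B}'_q)$ to $(\mathrm{B}_q)^\circledast$, in every model.

The schema $(\mathrm{M}')$ holds in every hierarchy. Indeed, let $N_0\in\$(w)$ meet $[\alpha]$ and miss $[\beta]$, and let $N\in\$(w)$ miss $[\beta]$. The larger of the two witnesses $\alpha\prec\beta$ at every world of $N$. So $L$ is sound for $q$-hierarchies, and $L\subseteq\VWM_q$ by theorem \ref{fmp}.

Conversely, let $\chi$ be a Lewis sentence outside $L$. Every finite subset of $L\cup\{\neg\chi\}$ is $\VW$-consistent. By the completeness theorem of Lewis, it is true at a world of a weakly centered model. These models are described by first-order axioms in a two-sorted language, so compactness gives one with a world $w$ that satisfies the whole set.

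If $\beta\in L$, the comparative possibility rule gives $\bot\cp\neg\beta\in L$, which says that $\beta$ holds throughout every neighbourhood. So $L$ is true at all worlds reachable from $w$ by repeatedly passing to members of neighbourhoods. Restrict the model to those worlds. By lemma \ref{normal}, the added schemata hold there for arbitrary n-sentences. Thus $(\mathrm{B}_q)$, if $q$ is finite, holds at every neighbourhood.

The schema (M) is equivalent to $\Phi\ra\Phi^{\circledcirc,\ast}$, and it suffices to check this for basic $\Phi=\alpha_1^\bullet\wedge\dots\wedge\alpha_n^\bullet\wedge\neg(\beta^\bullet)$. Let $N\in\$(u)$ satisfy $\Phi$. Then $u\models\alpha_i\prec\beta$, so $u\models\beta\cp(\beta\cp\alpha_i)$ by $(\mathrm{M}')$. Since $N$ has no $\beta$-world, all of its worlds satisfy each $\alpha_i\prec\beta$. By (\ref{basic}) they satisfy $\Phi^\circledcirc$.

The other axioms of $\VWM_q$ hold in every weakly centered model, and its rules preserve truth everywhere. Since $\chi$ fails at $w$, it is not a theorem.
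\end{proof}

\section{Related Works}

The closest work is that of Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ05,STWZ06,SWZ}. They give axioms and EXPTIME bounds for general classes of distance spaces, and negative results for the real line and other concrete spaces. Lemma \ref{normal} is a simple form of the reduction of quantifier patterns to distance comparisons in \cite{SWZ}. Alenda, Olivetti and Schwind \cite{AOS} treat the spaces in which distances to sets are attained. We know of no earlier determination of the logic of comparative distance for ultrametric spaces or for $p$-adic fields.

Esteves \cite{Esteves} proposes ultrametrics as an account of similarity for counterfactuals. She axiomatizes a logic of the class of all ultrametric spaces, with modalities indexed by numerical radii. Agnew et al.\ \cite{Agnew} show that modalities for a fixed distance distinguish the Euclidean spaces from one another. Our language only compares distances.

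The sentence $\alpha^{\ast,\circledcirc}$ defines the interior of $[\alpha]$. By the theorem of McKinsey and Tarski \cite{MT}, in the form given by Rasiowa and Sikorski \cite{RS}, this operator has the logic S4 in every non-empty metric space without isolated points. So it distinguishes none of our fields. Lemmas \ref{split} and \ref{cover} follow their method of dissecting a space. The cases without residents are the ones that depend on the field. Kremer \cite{Kremer} proved strong completeness of S4 for those spaces, and the use of ultrafilter limits along infinite paths is an idea from that work. The function $\mu$ is a Whitney map, as used in the theory of hyperspaces. The extension of a short map to one more point, in lemma \ref{transfer}, is the argument of Ingleton's Hahn--Banach theorem \cite{Ingleton}.

The schema $(\mathrm{B}_q)$ is analogous to the axioms of Gabbay and de Jongh \cite{GdJ} for finite trees of bounded branching. It bounds the branching only at members without residents. Trees also underlie the treelike spaces of Georgatos \cite{Georgatos} and the bi-intermediate logics of \cite{BMM}. Existential statements inside a neighbourhood are studied, without nesting, in instantial neighbourhood logic \cite{INL}. Formally, (W) and (M) are the two converse axioms of tense logic, applied across two sorts.

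\section*{Conclusions}

The two sorts of PUC-Logic give weak centering a mirror image, which among metric spaces expresses the ultrametric inequality. For sentences evaluated on open balls, the logic of a non-trivially valued non-Archimedean field records whether the field is locally compact and, if it is, the size of its residue field. It records nothing else. Each of these logics is given by finitely many schemata and is PSPACE-complete.

We have not treated the formulas of PUC-Logic with world and neighbourhood variables. Names for points can express that a ball contains many pairwise equidistant points, so we expect those formulas to give a finer classification.

\end{document}
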